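\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\bK}{\mathbf K}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Infinitely many stabilizing gain intervals]{Infinitely Many Stabilizing Gain Intervals in PID-Controlled Linear Time-Delay Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stabilizing PID controllers of a strictly proper plant with one time delay are usually computed by listing the admissible intervals of the proportional gain and then finding polygons in the plane of the other two gains. In this note it is shown that the exact list can be infinite. An explicit stable, minimum-phase, third-order plant is given whose stabilizing proportional gains form infinitely many disjoint intervals. Such plants exist with relative degree one in every order $n\ge3$, and also, in some unspecified order, with real positive time constants. These degrees are the only possible ones: if the order is at most two, or the relative degree is at least two, the number of stability regions is always finite. However, it is unbounded among the plants with two zeros and any fixed order $n\ge4$.
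\end{abstract}

\maketitle

\section{Introduction}

This note concerns the unity feedback loop formed by the process and the controller
\begin{equation}\label{eq:plant}
P(s)=\frac{N(s)}{D(s)}\,e^{-Ls},\qquad C(s)=K_p+\frac{K_i}{s}+K_d s ,
\end{equation}
where $L>0$ and $N$, $D$ are coprime real polynomials of degrees $m<n$. The set of the stabilizing triples $\bK=(K_p,K_i,K_d)$ is denoted by $\cS$, and its connected components are called stability regions. The projection of $\cS$ on the $K_p$-axis is denoted by $\cK$.

For first-order plants $\cS$ was determined in \cite{SDB} by means of Pontryagin's theorems \cite{Pon}. Arbitrary orders were treated in \cite{XDB} with the Nyquist criterion. Martelli \cite{Mar} proposed, for all $m\le n-1$, a procedure with finitely many steps and explicit boundaries: a count of real roots gives an interval for $K_p$, and an intersection of triangles then gives $K_i$ and $K_d$. In the method of singular frequencies \cite{Baj06,Baj13} the root count is known to be only necessary, since a polygon can shrink to a point, called a stability peak. A delay-free example with two intervals of $K_p$ is given there, and is still used as a benchmark \cite{An,Gul}. The closest earlier result is due to Hohenbichler \cite{Hoh}, who found that in a neutral loop a section of $\cS$ at fixed $K_p$ can have infinitely many vertices. Such a section is still convex and is well approximated by a polygon. No plant \eqref{eq:plant} with infinitely many stability regions, or infinitely many intervals of $K_p$, seems to have been known.

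Here it is determined for which degrees a finite list of regions or of intervals always exists:
\begin{quote}
\emph{There is a plant \eqref{eq:plant} of degrees $m<n$ for which $\cS$ has infinitely many components if and only if $m=n-1\ge2$. The same statement holds for $\cK$.}
\end{quote}
In the examples the root count required in \cite{Mar} is satisfied exactly on a whole interval of $K_p$. Nevertheless the intersection of the triangles vanishes and reappears infinitely often as $K_p$ moves through this interval.

Section 2 collects the expressions needed later and proves a criterion for infinitely many intervals. In Section 3 the criterion is verified for a third-order plant, for all higher orders, and for plants with real positive time constants. In Section 4 finiteness is proved for the remaining degrees, and the finite number is shown to be unbounded for $m=2$ and any fixed $n\ge4$. Section 5 contains the conclusions, and Appendix A the few numerical bounds that are used.

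\section{Preliminaries}

Let $\rho=n-m$ and $R=D/N$. A constant factor in the plant only rescales $\cS$, so it is assumed that $R(s)\sim c\,s^{\rho}$ at infinity with $c>0$, and that $c=1$ if $\rho=1$. The characteristic function is
\begin{equation}\label{eq:f}
f(s)=sD(s)e^{Ls}+(K_i+K_ps+K_ds^2)N(s).
\end{equation}
As usual, $\bK$ is called stabilizing if $f$ has no zero with $\re s\ge0$ and, in the neutral case $\rho=1$, $|K_d|<1$. A polynomial is Hurwitz if all its zeros have negative real part. The plant is stable if $D$ is Hurwitz, and minimum-phase if $N$ is Hurwitz.

In the rest of this section $N$ is Hurwitz. Define the real functions $p$ and $d$ by
\begin{equation}\label{eq:pd}
p(\omega)+j\omega\,d(\omega)=-R(j\omega)e^{jL\omega}.
\end{equation}
For $H=f/N$ one obtains
\begin{equation}\label{eq:H}
H(j\omega)=K_i+\omega^2\bigl(d(\omega)-K_d\bigr)+j\omega\bigl(K_p-p(\omega)\bigr).
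\end{equation}
The positive zeros $\omega_1<\omega_2<\cdots$ of $p-K_p$ are the singular frequencies. Set
\[
d_k=d(\omega_k),\qquad x_k=\omega_k^{-2},\qquad \Omega_r=(r-\rho/2)\pi/L .
\]
A gain $K_p$ will be called \emph{tight} if $p(0)<K_p$ and, for all large integers $r$, the function $p-K_p$ has at most $r$ zeros in $(0,\Omega_r)$, counted with multiplicity.

The first lemma is the familiar interlacing argument of \cite{SDB,Mar,Baj13}. It is proved here because its necessity part, for plants with zeros, relies on tightness.

\begin{lemma}\label{lem:tight}
Let $K_p$ be tight. Then $\bK$ is stabilizing if and only if:
\begin{enumerate}
\item[(a)] $K_i>0$, and $|K_d|<1$ if $\rho=1$;
\item[(b)] all the $\omega_k$ are simple, and exactly $r$ of them lie in $(0,\Omega_r)$ for all large $r$;
\item[(c)] $K_d>d_k+K_ix_k$ for odd $k$, and $K_d<d_k+K_ix_k$ for even $k$.
\end{enumerate}
In particular, $K_p\notin\cK$ if $d_k<d_1$ for some even $k$.
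\end{lemma}

\begin{proof}
Since $H$ is positive at large real $s$, stability requires $H(0)=K_i>0$. So (a) can be assumed. In the closed right half-plane $H(s)=c\,s^{\rho+1}e^{Ls}(1+\varphi(s))$, with $|\varphi(s)|<1$ for large $|s|$. Suppose that $H$ has no imaginary zero and has $N_z$ zeros in the right half-plane. Let $\theta(\omega)$ be the continuous argument of $H(j\omega)$ with $\theta(0)=0$. The Principle of the Argument on the half-disc of radius $\Omega_r$ gives, for large $r$,
\begin{equation}\label{eq:theta}
(r-N_z)\pi<\theta(\Omega_r)<(r-N_z+1)\pi .
\end{equation}
If $N_z=0$, then $\theta$ reaches $\pi,2\pi,\dots,r\pi$, for the first time in this order, at $r$ distinct zeros of $p-K_p$. By tightness these are simple and there are no others. Hence $\theta(\omega_k)=k\pi$, and \eqref{eq:H} gives (c).

Conversely, under (a)--(c), $\im H(j\omega)$ is positive on $(0,\omega_1)$ and changes sign at each $\omega_k$, where $\re H$ has the sign $(-1)^k$. So $H$ has no imaginary zero, $\theta(\omega_k)=k\pi$, and \eqref{eq:theta} gives $N_z=0$. The last assertion follows from (a), (c) and $x_k<x_1$.
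\end{proof}

For plants with two zeros, tightness can be checked without locating the singular frequencies.

\begin{lemma}\label{lem:count}
Let $m=2$ and $p(0)<K_p$. The function $I(\omega)=|N(j\omega)|^2(K_p-p(\omega))$ extends to an even entire function of exponential type. If this extension has a nonreal zero, then $K_p$ is tight.
\end{lemma}

\begin{proof}
The extension is
\[
K_pN(j\omega)N(-j\omega)+\tfrac12\bigl[D(j\omega)N(-j\omega)e^{jL\omega}+D(-j\omega)N(j\omega)e^{-jL\omega}\bigr].
\]
Up to a positive factor, it equals $\omega^{\rho+4}\cos(L\omega+\rho\pi/2)+O(|\omega|^{\rho+3}e^{L|\im\omega|})$. By Rouch\'e's theorem, for large $r$ it has $(\rho+4)+(2r-\rho)=2r+4$ zeros in the square with vertices $(\pm1\pm j)\Omega_r$. At least two of them are nonreal, so at most $r+1$ lie in $(0,\Omega_r)$. Since $I(0)>0$ and $(-1)^rI(\Omega_r)>0$, their number has the parity of $r$. Thus it is at most $r$.
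\end{proof}

Now let $\rho=1$, and put $x=\omega^{-2}$. From \eqref{eq:pd} it follows that
\begin{equation}\label{eq:w}
d(\omega)^2+x\,p(\omega)^2=w(x),\qquad w(x)=x|R(j\omega)|^2=1+w_1x+w_2x^2+w_3x^3+\cdots,
\end{equation}
where $w$ is rational. Moreover, as $\omega\to\infty$,
\begin{equation}\label{eq:asym}
p=\omega\sin L\omega+O(1),\quad p'=L\omega\cos L\omega+O(1),\quad d=-\cos L\omega+O(1/\omega).
\end{equation}

By \eqref{eq:w}, the upper bounds $d_k$ in Lemma \ref{lem:tight}(c) are samples of $(w(x)-K_p^2x)^{1/2}$. If this function has its minimum at a small point $\xi>0$, the samples near $\xi$ are spaced by a distance of order $\xi^{3/2}$. The smallest sample therefore exceeds the minimum by an amount that oscillates between zero and a multiple of $\xi^3$. The following conditions on a number $\kappa>0$ place the lower bound $d_1$ inside this thin layer.

\begin{itemize}
\item Condition no.~1. $w_1=\kappa^2$ and $w_2>0$.
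\item Condition no.~2. $p(0)<\kappa$. For $K_p=\kappa$ all the $\omega_k$ are simple, $\omega_k-(k-1)\pi/L\to0$, $d_1=1$, and $(-1)^kd_k>1$ for $k\ge2$.
\item Condition no.~3. For $\omega$ near the first positive zero of $p-\kappa$, and with $\xi=(p(\omega)^2-\kappa^2)/(2w_2)$,
\begin{equation}\label{eq:contact}
1-d(\omega)^2=w_2\xi^2-(w_3+\mu w_2)\xi^3+O(\xi^4),\qquad 0<\mu<4\pi^2/L^2 .
\end{equation}
\end{itemize}

\begin{proposition}\label{prop:main}
Let $\rho=1$, let $N$ be Hurwitz, and assume Conditions no.~1--3. Put
\[
K_p(\tau)=\sqrt{\kappa^2+2w_2/\tau^2},
\]
and let $\delta(\tau)$ be the distance from $\tau$ to the odd multiples of $\pi/L$. There is a constant $C_0$ such that, for all large $\tau$,
\begin{equation}\label{eq:law}
\begin{split}
K_p(\tau)\in\cK&\quad\text{if}\quad\delta(\tau)>\sqrt\mu/2+C_0/\tau,\\
K_p(\tau)\notin\cK&\quad\text{if}\quad\delta(\tau)<\sqrt\mu/2-C_0/\tau .
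\end{split}
\end{equation}
In the second case $d_k<d_1$ for some even $k$. Both $\cK$ and $\cS$ have infinitely many components.
\end{proposition}

\begin{proof}
By \eqref{eq:asym}, for bounded $K_p$ the large zeros of $p-K_p$ are simple. There is exactly one near each large multiple of $\pi/L$, at distance $O(1/\omega)$, and there are no others. The remaining zeros are simple for $K_p=\kappa$, so they persist. Hence, uniformly for $K_p$ near $\kappa$,
\begin{equation}\label{eq:omegak}
\omega_k=(k-1)\pi/L+O(1/k),\qquad d_k=(-1)^k+O(1/k).
\end{equation}
Such a $K_p$ is tight and satisfies Lemma \ref{lem:tight}(b). Also $d_k>0$ if $k=1$ or $k$ is even, and $d_k<0$ otherwise.

Let $d_*$ be the infimum of $d_k$ over even $k$, so that $d_*\le1$. If $d_1<d_*$, then (a) and (c) of Lemma \ref{lem:tight} hold for any $K_d\in(d_1,d_*)$ and small $K_i>0$, and thus $K_p\in\cK$. If $d_1>d_*$, then $K_p\notin\cK$. It remains to compare $d_1$ and $d_*$.

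Let $K_p=K_p(\tau)$ and $\xi=\tau^{-2}$. From \eqref{eq:w} and \eqref{eq:contact} one obtains, for even $k$,
\[
\Delta_k:=\frac{d_k^2-d_1^2}{w_2}=(x_k-\xi)^2+\frac{w_3}{w_2}(x_k^3-\xi^3)-\mu\xi^3+O(x_k^4+\xi^4).
\]
Fix a large $k_0$, and then let $\tau$ be large. For $k\le k_0$, Condition no.~2 and continuity bound $\Delta_k$ below by a positive constant. If $k>k_0$ and $|x_k-\xi|\ge\xi/2$, then $|x_k-\xi|\ge\frac13\max(x_k,\xi)$, and so $\Delta_k\ge\xi^2/10$. For the finitely many other even $k$, put $\sigma_k=\tau^3(x_k-\xi)$. Then
\[
\tau^6\Delta_k=\sigma_k^2-\mu+O(|\sigma_k|/\tau+1/\tau^2).
\]
The least $|\sigma_k|$ belongs to one of the two even-indexed frequencies adjacent to $\tau$. For these two,
\[
\sigma_k=\tau(\tau^2-\omega_k^2)/\omega_k^2=2(\tau-\omega_k)+O(1/\tau).
\]
By \eqref{eq:omegak}, $\min|\sigma_k|=2\delta(\tau)+O(1/\tau)$, and \eqref{eq:law} follows.

Since $0<\sqrt\mu/2<\pi/L$, the two cases of \eqref{eq:law} alternate infinitely often. So $\cK$ has infinitely many components. The same is true of $\cS$, because $\cK$ is a continuous image of it.
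\end{proof}

\section{Process transfer function with infinitely many stability regions}

In this section $L=\pi/2$; any other delay is obtained by rescaling time. For $1.17\le\kappa\le1.18$ define
\begin{equation}\label{eq:ab}
b=\frac{2(\kappa-1)}{L\kappa-1},\qquad a=\sqrt{\kappa^2+b^2-2b},
\end{equation}
\begin{equation}\label{eq:example}
P(s)=\frac{s^2+bs+1}{(s^2+1)(s+a)-b(s+\kappa)}\;e^{-\pi s/2}.
\end{equation}
Set also
\begin{equation}\label{eq:J2}
\begin{split}
&\lambda=b(1+b-\kappa),\qquad \nu=b(1+a),\qquad w_2=b\bigl(2+2a\kappa-b(1+\kappa^2)\bigr),\\
&J_2=4+3b^2+4(a-b)-\lambda+L^2b^2/2-L(b^2\kappa+2\nu).
\end{split}
\end{equation}

\begin{theorem}\label{thm:example}
The equation $2b^2J_2=w_2$ has a root $\kappa\in(1.17,1.18)$. For any such root the third-order plant \eqref{eq:example} is stable and minimum-phase, and satisfies Conditions no.~1--3. In particular, for every large integer $l$, there is a stabilizing PID controller with
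\[
K_p=\sqrt{\kappa^2+\frac{w_2}{2l^2}}
\]
if $l$ is even, and there is none if $l$ is odd.
\end{theorem}

For orientation, $\kappa\approx1.1727$, $w_2\approx1.239$, $\mu\approx0.148$ and
\[
P(s)\approx\frac{s^2+0.4103\,s+1}{s^3+0.8504\,s^2+0.5897\,s+0.3692}\;e^{-\pi s/2}.
\]

\begin{proof}
The existence of the root and all the numerical inequalities below are checked in Appendix A. The numerator is Hurwitz. So is $D=s^3+as^2+(1-b)s+a-b\kappa$, because $0<b\kappa<a<\kappa$. The zeros of $N$ are nonreal, and there $D(s)=-b((a+1-b)s+\kappa-1)\ne0$. Hence $N$ and $D$ are coprime.

\emph{Condition no.~1.} Put $z=1-\omega^2$, so that
\[
N(j\omega)=z+jb\omega,\quad D(j\omega)=az-b\kappa+j\omega(z-b),\quad V:=|N(j\omega)|^2=z^2+b^2\omega^2 .
\]
Using $a^2-\kappa^2=b^2-2b$, one obtains
\begin{equation}\label{eq:modulus}
|R(j\omega)|^2=\kappa^2+\omega^2-\frac{w_2z}{V},\qquad
w(x)=1+\kappa^2x+\frac{w_2x^2(1-x)}{(1-x)^2+b^2x}.
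\end{equation}
Thus $w_1=\kappa^2$, the positive number $w_2$ of \eqref{eq:J2} is the coefficient in \eqref{eq:w}, and $w_3=(1-b^2)w_2$.

\emph{Expansions at $\omega=1$.} Write $D(j\omega)N(-j\omega)=X+jY$, that is,
\[
X=(a-b)z^2+\lambda z-b^2,\qquad Y=\omega(z^2-\nu z+b^2\kappa).
\]
For $\omega=1+t$, up to terms $O(t^4)$,
\begin{align*}
X&=-b^2-2\lambda t+(4(a-b)-\lambda)t^2+4(a-b)t^3,\\
Y&=b^2\kappa+(b^2\kappa+2\nu)t+(4+3\nu)t^2+(8+\nu)t^3,\\
V&=b^2+2b^2t+(4+b^2)t^2+4t^3 .
\end{align*}
Since $e^{jL\omega}=je^{jLt}$, \eqref{eq:pd} gives
\begin{align*}
I&:=V(\kappa-p)=\kappa V-X\sin Lt-Y\cos Lt=I_1t+I_2t^2+I_3t^3+\cdots,\\
J&:=\omega V(1-d)=\omega V+X\cos Lt-Y\sin Lt=J_1t+J_2t^2+J_3t^3+\cdots.
\end{align*}
The constant terms vanish, so $p(1)=\kappa$ and $d(1)=1$. The coefficient $J_2$ is given by \eqref{eq:J2}, and the others are
\begin{equation}\label{eq:coeff}
\begin{split}
J_1&=b\bigl(2(\kappa-1)-b(L\kappa-1)\bigr)=0,\\
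J_3&=8+b^2+4(a-b)+L^2\lambda-L(4+3\nu)+L^3b^2\kappa/6,\\
I_1&=b^2(\kappa+L)-2\nu,\\
I_2&=\kappa(4+b^2)+2L\lambda-4-3\nu+L^2b^2\kappa/2,\\
I_3&=4\kappa-L(4(a-b)-\lambda)-L^3b^2/6-8-\nu+L^2(b^2\kappa+2\nu)/2 .
\end{split}
\end{equation}
They satisfy
\begin{equation}\label{eq:bounds}
J_2>3,\quad 0<J_3<1,\quad I_1<-0.9,\quad |I_2|<1,\quad I_3<-4 .
\end{equation}

\emph{Condition no.~2.} Clearly $p(0)=b\kappa-a<\kappa$. Suppose that all the zeros $t_i$ of the entire function $g(t)=I(1+t)/t$ are real. Hadamard's factorization then gives $(g'/g)'(0)=-\sum t_i^{-2}\le0$, that is, $2I_1I_3\le I_2^2$. This contradicts \eqref{eq:bounds}. So $I$ has a nonreal zero, and $\kappa$ is tight by Lemma \ref{lem:count}.

Let $\vartheta(\omega)$ be the continuous argument of $R(j\omega)e^{jL\omega}$ with $\vartheta(0)=0$. For $\omega\ge1$ let $\beta(\omega)=\arccos(\kappa/|R(j\omega)|)\in(0,\pi/2)$. By \eqref{eq:pd} and \eqref{eq:modulus}, at a point $\omega>1$,
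\begin{align*}
p=\kappa\ \text{ and }\ d>1&\quad\text{if $\vartheta-\beta$ is an odd multiple of $\pi$},\\
p=\kappa\ \text{ and }\ d<-1&\quad\text{if $\vartheta+\beta$ is an odd multiple of $\pi$}.
\end{align*}
Since $D$ is a Hurwitz cubic and $N(j)=jb$, one has $\vartheta(1)=\arg D(j)\in(0,3\pi/2)$. From $D(j)=-b(\kappa+j)$ it follows that $\vartheta(1)-\beta(1)=\pi$. Since $p'(1)=-I_1/b^2>0$, one has $\vartheta-\beta<\pi$ immediately to the right of $1$. At infinity, $\vartheta-\beta=L\omega+o(1)$ and $\vartheta+\beta=L\omega+\pi+o(1)$.

Put $\omega_1'=1$. For $l\ge1$ let $\omega'_{2l}$ be the first point beyond $1$ where $\vartheta-\beta=(2l-1)\pi$, and let $\omega'_{2l+1}$ be the first where $\vartheta+\beta=(2l+1)\pi$. Because $0<2\beta<\pi$, the sequence $\omega_k'$ is strictly increasing. Moreover $\omega'_k=(k-1)\pi/L+o(1)$. So it supplies $r$ distinct zeros of $p-\kappa$ in $(0,\Omega_r)$ for large $r$. By tightness these zeros are simple and $\omega_k=\omega'_k$ for all $k$. This proves Condition no.~2.

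\emph{Condition no.~3.} From $\omega V=b^2(1+3t+O(t^2))$ and $2b^2J_2=w_2$ one obtains
\[
v:=1-d^2=\frac{w_2t^2}{b^4}\Bigl[1+\Bigl(\frac{J_3}{J_2}-3\Bigr)t+O(t^2)\Bigr].
\]
By \eqref{eq:modulus}, $p^2-\kappa^2=\omega^2v-w_2z/V$. Therefore
\[
\xi=\frac{t}{b^2}\Bigl[1+\Bigl(\frac1{2b^2}-\frac32\Bigr)t+O(t^2)\Bigr].
\]
Eliminating $t$ gives $v=w_2\xi^2-w_2(1-b^2J_3/J_2)\xi^3+O(\xi^4)$. Since $w_3=(1-b^2)w_2$, this is \eqref{eq:contact} with
\[
\mu=b^2(1-J_3/J_2).
\]
By \eqref{eq:bounds}, $0<\mu<b^2<16=4\pi^2/L^2$. The last assertion of the theorem is \eqref{eq:law} with $\tau=2l$.
\end{proof}

The example will now be perturbed. Fix $\kappa$ and $R$ as in Theorem \ref{thm:example}. Choose $q>1$ so close to $1$ that the closed disc
\[
\mathcal D=\{s:|s-1|\le q|s+1|\}\cup\{\infty\}
\]
of the Riemann sphere contains no zero of $N$ or $D$. Its interior contains $\infty$ and the closed right half-plane. Let $\mathcal A$ be the real Banach space, with the maximum norm, of the functions that are continuous on $\mathcal D$, holomorphic inside, real on the real axis and zero at $\infty$.

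\begin{lemma}\label{lem:robust}
There is $\eta>0$ with the following property. Let $\tilde R=Re^{u}$ be rational, with $u\in\mathcal A$ and $\|u\|<\eta$, and let $|\tilde\kappa-\kappa|<\eta$. Suppose that the quantities associated with $\tilde R$ satisfy
\begin{equation}\label{eq:five}
\tilde p(1)=\tilde\kappa,\quad \tilde d(1)=1,\quad \tilde d'(1)=0,\quad \tilde w_1=\tilde\kappa^2,\quad
\tilde w_2\,\tilde d''(1)+\tilde\kappa^2\tilde p'(1)^2=0 .
\end{equation}
Then the plant $e^{-Ls}/\tilde R(s)$ is stable and minimum-phase, and satisfies Conditions no.~1--3 with $\tilde\kappa$.
\end{lemma}

\begin{proof}
The function $\tilde R$ has no finite zero or pole in $\mathcal D$. The difference $\tilde R-R$ is holomorphic inside $\mathcal D$, also at $\infty$, and is $O(\eta)$ by the maximum principle. By Cauchy's estimates, $\tilde p-p$, $\tilde p'-p'$ and $\omega(\tilde d-d)$ are $O(\eta)$ uniformly on the real line, so \eqref{eq:asym} holds uniformly. As in the proof of Proposition \ref{prop:main}, the positive zeros $\tilde\omega_k$ of $\tilde p-\tilde\kappa$ are simple, uniformly close to the $\omega_k$, and satisfy \eqref{eq:omegak}. Furthermore $\tilde p(0)<\tilde\kappa$, $\tilde\omega_1=1$, and $\tilde d_k$ has the sign of $d_k$.

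For $x=-1/s^2$ one has $\tilde w/w=\exp(u(s)+u(-s))$. This is holomorphic in $x$, and equal to $1+O(\eta)$, on a fixed complex neighborhood of $[0,1]$. Hence $(\tilde w(x)-1-\tilde\kappa^2x)/x^2$ differs by $O(\eta)$ on $[0,1]$ from $w_2(1-x)/((1-x)^2+b^2x)$. It is therefore positive at $0$ and at all the $\tilde x_k$ with $k\ge2$. So $\tilde w_2>0$ and, by \eqref{eq:w}, $|\tilde d_k|>1$ for $k\ge2$.

Finally, \eqref{eq:five} says that $1-\tilde d^2=\tilde w_2\xi^2+O(\xi^3)$ at $\omega=1$. The next coefficient depends continuously on the data, since $p'(1)\neq0$. So $\tilde\mu=\mu+O(\eta)$.
\end{proof}

\begin{theorem}\label{thm:all}
In each of the following classes there is a plant for which $\cK$ and $\cS$ have infinitely many components:
\begin{enumerate}
\item[(a)] the stable, minimum-phase plants with $m=n-1$, for any given $n\ge3$;
\item[(b)] the plants, of unrestricted order $n$, of the form
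\[
K\,\frac{\prod_{i=1}^{n-1}(1+Z_is)}{\prod_{i=1}^{n}(1+T_is)}\,e^{-Ls},\qquad K,\ T_i,\ Z_i>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider
\[
\tilde R(s)=\Bigl(\frac{s+1+\epsilon}{s+1}\Bigr)^{n-3}\,\frac{(s^2+1)(s+a)+a_1s+a_0}{s^2+bs+1}.
\]
Regard the first four equations of \eqref{eq:five} as equations for $(a_0,a_1,b,a)$, with parameters $\epsilon$ and $\tilde\kappa\in[1.17,1.18]$. At $\epsilon=0$ the first two determine $a_0=-b\tilde\kappa$ and $a_1=-b$. The third then reads $2(\tilde\kappa-1)=b(L\tilde\kappa-1)$, and the fourth reads $a^2-b^2+2b=\tilde\kappa^2$. Thus the Jacobian is nonsingular along the family \eqref{eq:ab}--\eqref{eq:example}. By the implicit function theorem and compactness, for small $\epsilon$ there is a uniformly close family of solutions, continuous in $\tilde\kappa$.

At $\epsilon=0$ one has $d''(1)=-2J_2/b^2$ and, by \eqref{eq:modulus}, $\tilde\kappa p'(1)=w_2/b^2$. The left side of the fifth equation is then $w_2(w_2-2b^2J_2)/b^4$, which has opposite signs at $1.17$ and $1.18$. Hence for small $\epsilon>0$ all five equations hold at some $\tilde\kappa$. Along a sequence $\epsilon\to0$ these values converge to a root $\kappa$ as in Theorem \ref{thm:example}. Lemma \ref{lem:robust} for that root and Proposition \ref{prop:main} then apply. No cancellation occurs in $\tilde R$, because $N$ and $D$ are coprime, $N$ has no real zero, and $D(-1)=2(a-1)-b(\kappa-1)<0$.

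(b) Let $g=\log(R/(s+1))\in\mathcal A$. Let $\mathcal E$ be the real span of the functions $1/(s+\alpha)$, where $\alpha>0$ ranges over an interval about $1$ so small that $-\alpha\notin\mathcal D$. Differentiation with respect to $\alpha$ shows that the closure of $\mathcal E$ contains all the positive powers of $1/(s+1)$. This variable maps $\mathcal D$ onto a closed disc in the plane, so $\mathcal E$ is dense in $\mathcal A$.

Let $\Pi u$ be the list formed by $u(j)$, $u'(j)$, $u''(j)$ and the coefficients of $s^{-1},\dots,s^{-4}$ at infinity. The linear map $\Pi$ is continuous and has finite rank. Hence $\Pi\mathcal E=\Pi\mathcal A$, and $\Pi$ has a right inverse with values in $\mathcal E$. Approximating $g$ and correcting with this inverse, one finds
\[
g_0=\sum_i\frac{c_i^0}{s+\alpha_i},\qquad \|g_0-g\|<\eta/2,\qquad \Pi g_0=\Pi g .
\]
After adding terms with $c^0_i=0$, the images under $\Pi$ of the functions $1/(s+\alpha_i)$ span $\Pi\mathcal A$. The function
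\[
g_{c,h}=\sum_i\frac1h\log\Bigl(1+\frac{hc_i}{s+\alpha_i}\Bigr)\in\mathcal A
\]
depends analytically on $(c,h)$ near $(c^0,0)$, and equals $\sum c_i/(s+\alpha_i)$ at $h=0$. By the implicit function theorem, for $h=1/M$ with $M$ a large integer, there is $c$ near $c^0$ with $\Pi g_{c,h}=\Pi g$ and $\|g_{c,h}-g\|<\eta$. Then
\[
\tilde R=(s+1)e^{g_{c,h}}=(s+1)\prod_i\Bigl(\frac{s+\alpha_i+c_i/M}{s+\alpha_i}\Bigr)^{M}
\]
has only negative real zeros and poles. It has the form $Re^u$ with $\|u\|<\eta$ and $\Pi u=0$. So it inherits \eqref{eq:five} from $R$, with $\tilde\kappa=\kappa$. Lemma \ref{lem:robust} and Proposition \ref{prop:main} complete the proof.
\end{proof}

\section{Process transfer function with finitely many stability regions}

Now $L>0$ is arbitrary, and no assumption is made on the location of the poles and zeros. The polynomials $N$ and $D$ can be taken monic. Write $f=Ae^{Ls}+B$, with $A=sD$ and $B=(K_i+K_ps+K_ds^2)N$, and define a polynomial in $y=\omega^2$ by
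\[
\gamma_{\bK}(y)=|A(j\omega)|^2-|B(j\omega)|^2=y|D(j\omega)|^2-\bigl((K_i-K_dy)^2+K_p^2y\bigr)|N(j\omega)|^2 .
\]
If $f(j\omega)=0$, then $\gamma_{\bK}(\omega^2)=0$. For $\bK\in\cS$ one has $\gamma_{\bK}(0)=-f(0)^2<0$.

\begin{lemma}\label{lem:long}
There is $\Lambda=\Lambda(n,L)$ such that $\bK\notin\cS$ whenever $\gamma_{\bK}(\omega^2)<0$ on an $\omega$-interval of length $\Lambda$. Moreover, $\cS$ is bounded.
\end{lemma}

\begin{proof}
The polynomial $AB$ has at most $2n+2$ zeros. If $\Lambda$ is large, the interval contains a segment $[h-3\pi/L,h+3\pi/L]$ such that the strip $|\im s-h|\le3\pi/L$ is at distance at least $(4n+4)/L$ from all of them. On the strip, a branch of
\begin{equation}\label{eq:g}
g(s)=Ls+\log(-A(s)/B(s))
\end{equation}
satisfies $|g'-L|\le L/2$. So $\re g$ increases from $-\infty$ to $+\infty$ along each horizontal line. Take $s_0$ on the middle line with $\re g(s_0)=0$, and an integer $l$ with $|g(s_0)-2\pi jl|\le\pi$. On the circle $|s-s_0|=3\pi/L$,
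\[
|g(s)-2\pi jl-L(s-s_0)|\le5\pi/2<|L(s-s_0)| .
\]
By Rouch\'e's theorem $g(s_1)=2\pi jl$ at some point $s_1$ of the strip, and then $f(s_1)=0$. By hypothesis $\re g<0$ where the strip meets the imaginary axis. Hence $\re s_1>0$.

If $|\bK|\to\infty$ along a sequence, then $B/|\bK|$ converges along a subsequence to a nonzero polynomial. On a closed segment of the imaginary axis, of length $\Lambda$ and free of its zeros, eventually $|B|>|A|$. So the sequence cannot remain in $\cS$.
\end{proof}

The following standard facts on subanalytic subsets of Euclidean space will be used \cite{BM}. Semialgebraic sets and projections of bounded semianalytic sets are subanalytic. The difference of two subanalytic sets is subanalytic. A bounded subanalytic set has finitely many components.

\begin{theorem}\label{thm:finite}
If $m\le n-2$, or if $m<n\le2$, then $\cS$ and $\cK$ have finitely many components for every plant \eqref{eq:plant}.
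\end{theorem}

\begin{proof}
It is enough to treat $\cS$, assumed nonempty. Let $\mathcal U$ be the whole gain space if $\rho\ge2$, and the slab $|K_d|<1$ if $\rho=1$. On $\mathcal U$ the zeros of $f$ with $\re s\ge0$ are locally uniformly bounded. So $\cS$ is open, and the number of these zeros is locally constant where none of them is imaginary.

Let $M$ be a bound for $|\bK|$ on $\cS$, and consider the semialgebraic set
\[
\mathcal V_\Omega=\{\bK\in\mathcal U:\ |\bK|\le M,\ \gamma_{\bK}(y)>0\text{ for all }y\ge\Omega^2\}.
\]
Remove from it the points at which $f(j\omega)=0$ for some $|\omega|\le\Omega$. The remainder is bounded and subanalytic, it contains $\cS\cap\mathcal V_\Omega$, and each of its components is either contained in $\cS$ or disjoint from it. Therefore
\begin{equation}\label{eq:star}
\text{each $\mathcal V_\Omega$ meets only finitely many components of $\cS$.}
\end{equation}
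The leading term of $\gamma_{\bK}$ is $y^{n+1}$ if $\rho\ge2$, and $(1-K_d^2)y^{n+1}$ if $\rho=1$. So every compact subset of $\mathcal U\cap\{|\bK|\le M\}$ lies in some $\mathcal V_\Omega$. This settles the case $\rho\ge2$.

Let $\rho=1$ and $n\le2$, and suppose that there are infinitely many components. Choose points $\bK^l$ in distinct components, converging to some $\bK^*$, and put $\gamma^*=\gamma_{\bK^*}$. By \eqref{eq:star}, $|K_d^*|=1$, so $\gamma^*$ has degree at most $n$. By Lemma \ref{lem:long} its leading coefficient is not negative. It is not a positive constant, since $\gamma^*(0)\le0$. Three cases remain, and each of them contradicts \eqref{eq:star}.

\emph{Case 1: $\gamma^*\equiv0$.} Then $N$ has no imaginary zero, because $A$ would share it and $\cS$ would be empty. For $\bK\in\cS$, the polynomial $\gamma_{\bK}=\gamma_{\bK}-\gamma^*$ is the product of $|N(j\omega)|^2$ and a quadratic in $y$. This quadratic is negative at $0$ and has positive leading coefficient, so it has exactly one positive zero. By Lemma \ref{lem:long} this zero is at most $\Lambda^2$. Hence $\cS\subset\mathcal V_{2\Lambda}$.

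\emph{Case 2: $\gamma^*$ has degree $n$.} In $\gamma_{\bK^l}$ the coefficient of $y^{n+1}$ is positive, that of $y^n$ has a positive limit, and the others are bounded. So all the $\bK^l$ with large $l$ lie in one $\mathcal V_\Omega$.

\emph{Case 3: $n=2$ and $\gamma^*$ has degree one.} Let $y^*\ge0$ be its zero. Fix a large $\Omega$ with $\Omega^2>y^*$. For $\bK$ in a small neighborhood $\mathcal W$ of $\bK^*$, the polynomial $\gamma_{\bK}$ is strictly increasing on $[0,\Omega^2]$ and positive at $\Omega^2$. For large $l$, let $y_l$ be the zero of $\gamma_{\bK^l}$ in $(0,\Omega^2)$; then $y_l\to y^*$. Consider the segment
\[
\bK^l(t)=\bK^l-tK_d^*\,(0,y_l,1),\qquad 0\le t\le t_0,
\]
with $t_0>0$ independent of $l$, and so small that the segment lies in $\mathcal W\cap\mathcal U$ for all large $l$. Along it $B$ changes by $-tK_d^*(s^2+y_l)N$. So $y_l$ remains the only zero of $\gamma$ in $[0,\Omega^2]$, and $f(j\sqrt{y_l})$ keeps its nonzero value. Consequently $f(j\omega)\neq0$ for $|\omega|\le\Omega$ on the whole segment.

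At a zero $s=j\omega$ of $f$ with $|\omega|>\Omega$, the function \eqref{eq:g} satisfies
\[
\partial g/\partial s=L+O(1/\Omega),\qquad \partial g/\partial t=1/|K_d|+O(1/\Omega),
\]
with constants independent of $\Omega$. If $\Omega$ was chosen large enough, such a zero is simple and moves strictly to the left as $t$ increases.

Suppose that the segment leaves $\cS$, and let $t_1>0$ be the first time at which it does. At $t_1$ the function $f$ has an imaginary zero. By the last paragraph, this zero was in the right half-plane just before $t_1$, which is impossible. Hence $\bK^l(t_0)$ lies in the same component of $\cS$ as $\bK^l$. These endpoints satisfy $|K_d|\le1-t_0$, so they all lie in one set of the form $\mathcal V_{\Omega'}$.
\end{proof}

The finite number in Theorem \ref{thm:finite} cannot in general be bounded in terms of the order.

\begin{theorem}\label{thm:unbounded}
Let $n\ge4$, and let $P$ be the plant of Theorem \ref{thm:example}. For the plant $P(s)/(1+\epsilon s)^{n-3}$, the number of components of $\cK$, and hence of $\cS$, tends to infinity as $\epsilon\to0^+$.
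\end{theorem}

\begin{proof}
Let $\bK$ stabilize $P$. Outside a large disc $|CP|<1$ in the closed right half-plane, and the added factor does not increase this modulus. Inside the disc the characteristic functions converge uniformly as $\epsilon\to0$. So $\bK$ is still stabilizing for small $\epsilon$.

Now let $K_p$ be the gain in Theorem \ref{thm:example} with $l$ large and odd. For the plant $P$, the singular frequencies are simple and $d_k<d_1$ for some even $k$. Also $p(0)<K_p$, and the function $I$ of Lemma \ref{lem:count} has a nonreal zero, because $K_p$ is near $\kappa$. As $\epsilon\to0$, the functions $I$ converge locally uniformly in the complex plane. So the nonreal zero, the first $k$ singular frequencies and the inequality $d_k<d_1$ all persist. By Lemmas \ref{lem:count} and \ref{lem:tight}, $K_p\notin\cK$ for small $\epsilon$.

Applying both statements to any finite number of consecutive large values of $l$ proves the theorem.
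\end{proof}

\section{Conclusions}

For strictly proper plants with one time delay and a PID controller, infinitely many stability regions can occur exactly for the degrees $m=n-1\ge2$. This limits the finite procedures sought in \cite{Mar} in two ways, even for stable, minimum-phase plants with real time constants. First, the sets $\cS$ and $\cK$ of Section 3 are bounded and have infinitely many components, so they are not subanalytic. They cannot be defined by finitely many inequalities that are analytic near their closures.

Second, no fixed frequency range decides for all $K_p$ whether a stabilizing pair $(K_i,K_d)$ exists; the choice of such a range is raised as a question in \cite{Baj13}. Indeed, given $k_0$, the proof of Proposition \ref{prop:main} shows that $d_1<1<d_k$ for all even $k\le k_0$ when $K_p$ is slightly above $\kappa$. The first $k_0$ inequalities of Lemma \ref{lem:tight}(c), together with (a), then have solutions, although infinitely many intervals of such gains contain no stabilizing controller.

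The infinite examples rest on the exact equalities \eqref{eq:five}, and it is not claimed that they are typical. Theorem \ref{thm:unbounded} shows that any finite number of their intervals survives the addition of a sufficiently fast lag. The least order possible with real time constants has not been determined.

\appendix
\section{Numerical bounds}

Substitution in \eqref{eq:ab} and \eqref{eq:J2} gives the following values, correct to within one unit of the last digit.
\[
\begin{array}{c|ccccc}
\kappa & b & a & J_2 & 2bJ_2 & w_2/b\\ \hline
1.17 & 0.40581 & 0.84968 & 3.7162 & 3.0162 & 3.0269\\
1.18 & 0.42177 & 0.85249 & 3.5897 & 3.0281 & 3.0028
\end{array}
\]
Hence $2b^2J_2-w_2$ is negative at $1.17$, positive at $1.18$, and vanishes in between.

On this interval $b$ is increasing, since $db/d\kappa=2(L-1)/(L\kappa-1)^2$. Using $a^2=\kappa^2-1+(1-b)^2$, one obtains throughout the interval
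\begin{gather*}
0.405<b<0.422,\qquad 0.838<a<0.865,\qquad 0.164<b^2<0.179,\\
0.191<b^2\kappa<0.212,\qquad 0.091<\lambda<0.107,\qquad 0.744<\nu<0.788 .
\end{gather*}
In particular $b\kappa<a<1<\kappa$ and $w_2>0$. Inserting these bounds term by term in \eqref{eq:J2} and \eqref{eq:coeff} gives
\[
J_2>3.4,\quad 0.1<J_3<0.7,\quad I_1<-0.99,\quad -0.98<I_2<-0.69,\quad I_3<-4.3 ,
\]
which imply \eqref{eq:bounds}.

\end{document}
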